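\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MMD}{\mathrm{MMD}}

\title{The Price of Going Beyond Expected Information Gain:\\ Sharp Information Regret for Integral Probability Metric Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimal experimental design (BOED) usually ranks experiments by expected information gain (EIG). Wu, Liang and Yang proposed ranking them by the expected value of an integral probability metric (IPM) between prior and posterior, with the metric left to the user. We ask how much information this substitution can cost when the metric is chosen as well as possible. The \emph{information regret} of a utility is the largest amount by which the EIG of a design it prefers can fall short of the EIG of a design it rejects. For every prior, we give an explicit IPM whose regret is at most one bit. For atomless priors no IPM does better. For the uniform prior on $m$ points, we determine the optimal regret of each standard family up to an additive constant. It is $\log\log m-\log\log\log m$ for the $1$-Wasserstein distance with the best ground metric, and $\log m-2\log\log m$ for the Maximum Mean Discrepancy or Energy Distance with the best kernel. For the squared $2$-Wasserstein distance with the best ground metric it is bounded. Thus a Wasserstein utility can guarantee almost all of the available information, while a kernel utility can guarantee almost none of it.
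\end{abstract}

\section{Introduction}

In Bayesian optimal experimental design, an unknown parameter $X\in\X$ has a prior $\mu$. A design $\xi$ produces an observation $Y$ and hence a posterior $\mu^Y$. The classical criterion of \citet{lindley} is
\[
\EIG(\xi)=\E\,\KL(\mu^Y\|\mu).
\]
\citet{wly} replace the Kullback--Leibler (KL) divergence by an integral probability metric $\gamma_\F$ \citep{muller} and maximize $\E\,\gamma_\F(\mu,\mu^Y)$. They prove that such utilities are stable under perturbations of the likelihood and the prior. Their examples are the $1$-Wasserstein distance $W_1$, the Maximum Mean Discrepancy (MMD) and the Energy Distance. They use $W_2^2$ as an extension beyond the IPM class.

Changing the utility may change the chosen design. In the A/B test of \citet[Section 5.1]{wly} it does not. In their sign-ambiguous benchmark (Section 5.3), the transport utility prefers a design with EIG $10.00$ to one with EIG $11.61$. Since the framework lets the user choose the function class, the ground metric or the kernel, one may hope that a good choice keeps every such loss small.

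We determine how far this hope is justified. For a discrepancy $D$, let $\Reg(D)$ be the worst-case loss of EIG caused by choosing designs with $D$. Take $\mu$ uniform on $m$ points, as it is after an atomless prior has been replaced by $m$ particles. Then $\Reg(D)\le\log m$ trivially, and our results are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Discrepancy & Optimized over & Smallest regret, in nats\\
\midrule
$\gamma_\F$ & function classes & $\log 2-O\big((\log m)/m\big)$\\
$W_2^2$ & ground metrics & at most $6$\\
$W_1$ & ground metrics & $\log\log m-\log\log\log m+O(1)$\\
$W_1$ & Euclidean ground metrics & $\Theta(\log m)$\\
MMD, Energy Distance & kernels & $\log m-2\log\log m+O(1)$\\
$\MMD^2$ & kernels & $\log m-\log\log m+O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{EIG is an IPM utility up to one bit.} For an arbitrary prior we exhibit a class $\F_\mu$ with $\KL\le\gamma_{\F_\mu}\le\KL+\log2$. The resulting one-bit guarantee cannot be improved, even by requiring all IPMs to agree on the ranking.
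\item \textbf{The sharp regret of Wasserstein utilities.} We construct a ground metric for which $W_1(\mu,\nu)$ is within $\log\log m-\log\log\log m+O(1)$ of $\KL(\nu\|\mu)$, simultaneously for all $\nu$. We prove a matching lower bound for every ground metric. The obstruction comes from the triangle inequality, and it disappears for $W_2^2$.
\item \textbf{The sharp regret of kernel utilities.} Every kernel ranks some design with EIG $O(1)$ at least as high as some design with EIG $\log m-2\log\log m-O(1)$. The identity kernel is optimal up to an additive constant.
\end{itemize}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:def} defines information regret and gives a motivating example. Section \ref{sec:main} states the results, Section \ref{sec:ill} evaluates them in one instance, and Section \ref{sec:concl} lists open questions. The appendices contain the proofs.

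\section{Related Work}\label{sec:related}

\paragraph{Geometric Design Criteria.}
Wasserstein design criteria were introduced by \citet{helin} and \citet{kerrigan}, and the general IPM framework by \citet{wly}. \citet{ydw} compare KL and Wasserstein designs numerically. These works examine given discrepancies. To our knowledge, the worst-case loss of EIG under the best discrepancy in a family has not been studied.

\paragraph{Divergences versus Metrics.}
Exact agreement is known to be impossible. Total variation is essentially the only IPM that is also an $f$-divergence \citep{sriper}, and no metric on beliefs is a valid measure of information in the sense of \citet{fk}. Transport--entropy inequalities \citep{bg} bound a metric by KL, and \citet{ah} give optimal bounds of this type for a prescribed IPM. In the other direction, \citet{pw} bound entropy differences by Wasserstein distances. We need both directions at once, with the same slope and a uniform additive error. Our class $\F_\mu$ is an exponential Orlicz-type ball suggested by the Donsker--Varadhan formula. Comparisons of entropy with Orlicz norms are classical \citep{bg}; what Theorem \ref{thm:bit} adds is the optimal additive constant. The example in Section \ref{sec:example} is an extreme case of the familiar almost-concavity of relative entropy \citep{winter}.

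\paragraph{Expanders and Codes.}
In a Ramanujan graph, typical distances match the volume lower bound up to $O(\log\log m)$ \citep{lp}. This is analogous to the case of Theorem \ref{thm:upper} in which $\nu$ is a point mass. Lemma \ref{lem:hit} is a multiscale version of the union-bound construction of dispersers \citep{rt}. Lemma \ref{lem:mix} uses the entropy gained by mixing nested uniform laws, an effect known from one-to-one codes \citep{ao}.

\section{Information Regret for BOED}\label{sec:def}

\subsection{Utilities and Their Regret}

A \emph{design} is any Markov kernel from the standard Borel space $\X$ to a standard Borel observation space, subject to $\EIG(\xi)<\infty$. An entire adaptive policy counts as one design. A discrepancy $D\ge0$ with $D(\mu,\mu)=0$ defines the utility $U_D(\xi)=\E\,D(\mu,\mu^Y)$. We write $\nu f=\int f\,d\nu$. The IPM of a class $\F\subset L^1(\mu)$ is
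\[
\gamma_\F(\mu,\nu)=\sup_{f\in\F}|\nu f-\mu f|.
\]
The $1$-Lipschitz functions for a ground metric $d$ give $W_{1,d}$. A kernel $k$ with feature map $\phi$ gives $\MMD_k(\mu,\nu)=\|\nu\phi-\mu\phi\|$. Energy distances of negative-type semimetrics are exactly the MMDs, up to a factor $\sqrt2$ \citep{sejd}, so we treat the two together.

\begin{defn}[Information Regret]
For a fixed prior,
\[
\Reg(D)=\sup\big\{\EIG(\xi')-\EIG(\xi):\ U_D(\xi)\ge U_D(\xi')\big\}.
\]
\end{defn}

Thus $\Reg(D)$ is the least number $R$ such that, on every design domain, every maximizer of $U_D$ has EIG within $R$ of the optimum. Ties play no essential role. If $0<U_D(\xi')<\infty$, skipping $\xi'$ with a small probability makes the preference strict.

\subsection{Motivating Example: Announced and Unannounced Failures}\label{sec:example}

Let $\mu$ be uniform on $m$ points, and suppose a sensor reports $X$ with probability $t$. Under design $\xi'$ it otherwise reports a blank. Under design $\xi$ it otherwise reports an independent draw from $\mu$, so the posterior is $(1-t)\mu+t\delta_Y$. Every IPM satisfies
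\begin{equation}\label{eq:hom}
\gamma_\F\big(\mu,(1-t)\mu+t\nu\big)=t\,\gamma_\F(\mu,\nu).
\end{equation}
Hence \emph{all} IPM utilities assign the same value to $\xi$ and $\xi'$.

However, $\EIG(\xi')=t\log m$, while $\EIG(\xi)=O(t^2)$ as $t\to0$. No IPM can therefore guarantee a fixed fraction of the optimal EIG, which is why we measure regret additively. At $t=1/2$ we have $\EIG(\xi)=\frac{m+1}{2m}\log(m+1)-\log2$, and so
\begin{equation}\label{eq:gap}
\EIG(\xi')-\EIG(\xi)\ \ge\ \log2-\frac{1+\log(m+1)}{2m}.
\end{equation}

\section{Regret Analysis of IPMs}\label{sec:main}

The example shows that some loss is unavoidable and leads to our main question.
\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\emph{If the function class, ground metric or kernel is chosen as well as possible for the prior, how much expected information can the selected design still lose?}}}
\end{center}

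\subsection{Mathematical Setup and Notation}

Logarithms are natural unless a base is shown. All $O(1)$ terms are bounded by absolute constants for large $m$. We abbreviate $\KL(\nu)=\KL(\nu\|\mu)$, write $H$ for Shannon entropy, and write $\rho_A$ for the uniform law on a finite set $A$. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\nu f\le\KL(\nu)+\log\mu e^f.
\end{equation}
Regret is defined through rankings only, but it is equivalent to a uniform approximation of values.

\begin{lem}[Calibration]\label{lem:cal}
Suppose that $\lambda,a,b\ge0$ satisfy
\begin{equation}\label{eq:cal}
-b\le\lambda U_D(\xi)-\EIG(\xi)\le a\qquad\text{for all designs }\xi.
\end{equation}
Then $\Reg(D)\le a+b$. Conversely, if $\X$ is finite and $D$ is bounded, then \eqref{eq:cal} holds for some $\lambda,a,b\ge0$ with $a+b=\Reg(D)$.
\end{lem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

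\subsection{General IPMs}

\begin{thm}[One-Bit Bound]\label{thm:bit}
For any prior $\mu$, let
\[
\F_\mu=\big\{f:\ \mu f=0,\ \ \mu e^{f}\le2,\ \ \mu e^{-f}\le2\big\}.
\]
Every $\nu$ with $\KL(\nu)<\infty$ satisfies
\[
\KL(\nu)\le\gamma_{\F_\mu}(\mu,\nu)\le\KL(\nu)+\log2,
\]
so $\Reg(\gamma_{\F_\mu})\le\log2$. If $\mu$ is atomless, every IPM has regret at least $\log2$. If $\mu$ is uniform on $m$ points, every IPM has regret at least the right-hand side of \eqref{eq:gap}.
\end{thm}
\begin{proof}See Appendix \ref{app:bit}.\end{proof}

The designs in the lower bound do not depend on the IPM. A unanimous verdict of all IPMs therefore carries the same worst-case guarantee as the verdict of $\gamma_{\F_\mu}$ alone.

\paragraph{Relation to Likelihood Stability.}
Theorem 4.1 of \citet{wly} controls surrogate errors through the growth profile $\omega_\F(x)=\sup_{f\in\F}|f(x)|$ and its prior mean $\bar\omega$. For a discrete prior, $\omega_{\F_\mu}(x)\le\log(2/\mu\{x\})$. Their bound then applies with $\bar\omega\le H(\mu)+\log2$.

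For an atomless prior, $\bar\omega<\infty$ forces infinite regret. Indeed, all utilities are then at most $2\bar\omega$. A design of utility $u>0$ is therefore ranked at least as high as the design that reveals an arbitrarily fine partition with probability $u/(2\bar\omega)$. If no design has positive utility, all designs tie.

Both properties are recovered on design domains where $d\mu^Y/d\mu\le e^M$. There the test functions used in our proof satisfy $|f|\le M+\log3$. Adding this constraint to $\F_\mu$ gives a bounded IPM that keeps the one-bit guarantee on such domains.

\subsection{Wasserstein Utilities}

From now on, unless stated otherwise, $\mu$ is uniform on a set $\X$ of $m\ge2$ points. Let $a_m>0$ solve $a_me^{a_m}=2\log m$, so that
\[
a_m=\log\log m-\log\log\log m+O(1).
\]

\begin{thm}[Transport Approximation of KL]\label{thm:upper}
There are metrics $d_1,d_2$ on $\X$ such that, for every probability measure $\nu$,
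\begin{align*}
-1-\log3&\le W_{1,d_1}(\mu,\nu)-\KL(\nu)\le a_m+1+\log5,\\
-1-\log3&\le W_{2,d_2}^2(\mu,\nu)-\KL(\nu)\le 2+\log5.
\end{align*}
Consequently $\Reg(W_{1,d_1})\le a_m+2+\log15$ and $\Reg(W_{2,d_2}^2)\le3+\log15$.
\end{thm}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

Both metrics are shortest-path metrics of a weighted random graph. The first is optimal up to an additive constant.

\begin{thm}[Wasserstein Regret Bound]\label{thm:lower}
For every pseudometric $d$ on $\X$, the regret $R=\Reg(W_{1,d})$ satisfies
\[
200\,(R+3)\,e^R\ge\lfloor\log_2m\rfloor.
\]
Hence
\[
\inf_d\Reg(W_{1,d})=\log\log m-\log\log\log m+O(1).
\]
\end{thm}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

By Lemma \ref{lem:cal}, the two theorems also have a purely geometric reading. The smallest possible oscillation of $\nu\mapsto W_{1,d}(\mu,\nu)-\KL(\nu)$, over all metrics $d$, is $a_m+O(1)$.

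\subsection{Kernel Utilities}

We cover both $\MMD$ and $\MMD^2$, since \citet{wly} analyze the former and compute with the latter.

\begin{thm}[Kernel Regret Bound]\label{thm:kernel}
For $q\in\{1,2\}$,
\[
\inf_k\Reg(\MMD_k^q)=\log m-\frac2q\log\log m+O(1),
\]
where $k$ ranges over all positive semidefinite kernels on $\X$. The kernel $k(x,z)=\mathbf 1\{x=z\}$ achieves this value up to $O(1)$.
\end{thm}
\begin{proof}See Appendix \ref{app:kernel}.\end{proof}

\paragraph{Contrast with the Stability Hierarchy.}
In \citet{wly}, bounded-kernel MMD needs the weakest assumptions for stability and $W_1$ needs the strongest. Optimal information regret orders the two families the other way. The reason is that a random list of $s$ candidates containing $X$ carries $\log(m/s)$ nats, yet averaging over the list shrinks the displacement of a kernel mean by a factor $\sqrt s$.

\subsection{Understanding the Wasserstein Rate}

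The proof of Theorem \ref{thm:lower} compares lists at the $\log_2m$ dyadic sizes. If \eqref{eq:cal} holds, the transport plans for different sizes can be mixed into a perturbation of $X$ that is cheap but has high entropy. By the triangle inequality, such a perturbation changes the utility by at most its cost. This forces a certain partial sum to grow by a factor of about $1+e^{-a}$ at each scale, while its total growth is at most $e^{O(a+b+1)}$. Balancing the two gives $Re^R\gtrsim\log m$, which is the source of the triple logarithm. The cost $d^2$ need not obey the triangle inequality, and Theorem \ref{thm:upper} shows that the obstruction then vanishes.

The small regret of $W_1$ depends both on the freedom to choose the metric and on the flatness of the prior.

\begin{prop}[Limits of Wasserstein Utilities]\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(i)] If $\mu$ is uniform and $(\X,d)$ is a subset of a Euclidean space of any dimension, then $\Reg(W_{1,d})\ge\lfloor(\log m)/256\rfloor$.
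\item[(ii)] If $\mu$ is any prior on a finite set with an atom of mass $1/2$, then $\Reg(W_{1,d})\ge H(\mu)/2-\log2$ for every metric $d$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app:limits}.\end{proof}

\section{Analytical Illustration: One Hundred Unknown Bits}\label{sec:ill}

Let $m=2^{100}$, so that perfect information is worth $69.3$ nats. Apply the construction of Appendix \ref{app:kernel} with $\epsilon=1/64$ and $s=4096$. It shows that every MMD and every Energy Distance ranks some design worth less than $1.1$ nats at least as high as some design worth more than $60$ nats.

Here $a_m<3.65$. On every design domain, the $W_1$ utility of Theorem \ref{thm:upper} therefore loses less than $8.4$ nats. The $W_2^2$ utility loses less than $5.8$ nats, and the IPM of Theorem \ref{thm:bit} loses less than $0.7$ nats.

\section{Conclusion}\label{sec:concl}

Replacing KL by an IPM need not cost more than one bit of expected information. Larger losses come from restricting the function class, and we have determined them up to additive constants for Wasserstein and kernel utilities under a uniform prior. These are worst-case statements over all designs. We make no claim that the optimal discrepancies are cheaper to evaluate than EIG.

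\paragraph{Future Work.}
We have not determined the leading constant for Euclidean ground metrics. It would also be useful to characterize the optimal Wasserstein regret of a general prior, and to replace the random permutations of Lemma \ref{lem:hit} by explicit ones.

\appendix

\section{Proof of the One-Bit Bound}\label{app:bit}

\begin{proof}[Proof of Theorem \ref{thm:bit}]
Let $\KL(\nu)<\infty$ and $L=d\nu/d\mu$. By \eqref{eq:dv}, every $f\in\F_\mu$ is $\nu$-integrable and satisfies $|\nu f|\le\KL(\nu)+\log2$. This is the upper bound.

For the lower bound, let $c\in[1/2,1]$ and set
\[
g_c=\log(c+L),\qquad f_c=g_c-\mu g_c.
\]

\textit{Part 1: the constraint on $e^{-f_c}$ always holds.} Put $V=1+L/c\ge1$, so that $\mu(V-1)\le2$. The derivative of $v\mapsto\log v+2/v$ is at most $1/8$. Hence $\log V+2/V\le2+(V-1)/8$. Using $\log y\le2y-1-\log2$, we get
\[
\log\mu e^{-f_c}=\mu\log V+\log\mu(1/V)\le\mu(\log V+2/V)-1-\log2\le\tfrac54-\log2<\log2.
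\]

\textit{Part 2: choosing $c$.} The quantity $\mu e^{f_c}=(1+c)e^{-\mu g_c}$ is continuous in $c$. It is at most $2$ at $c=1$, because $g_1\ge0$.

Suppose it equals $2$ for some $c\in[1/2,1]$. Then $f_c\in\F_\mu$ and $\mu g_c=\log\frac{1+c}2\le0$. Therefore $\nu f_c\ge\nu g_c\ge\nu\log L=\KL(\nu)$.

Otherwise $f_c\in\F_\mu$ for $c=1/2$. For this $c$ we have $\nu f_c-\KL(\nu)=\mu\chi(L)$, where
\[
\chi(t)=(t-1)\log(c+t)-t\log t,\qquad \chi''(t)=\frac{t-c^2}{t(c+t)^2}.
\]
Let $\tilde\chi(t)=\chi(t)-\chi'(1)(t-1)$, with $\chi'(1)=\log\frac32-1$. On $[1/4,\infty)$ the function $\tilde\chi$ is convex and $\tilde\chi(1)=\tilde\chi'(1)=0$, so it is nonnegative there. On $[0,1/4]$ it is concave and $\tilde\chi(0)=\log3-1>0$, so it is nonnegative there too. Since $\mu L=1$, we obtain $\mu\chi(L)=\mu\tilde\chi(L)\ge0$.

This proves the two-sided bound, and Lemma \ref{lem:cal} gives $\Reg(\gamma_{\F_\mu})\le\log2$.\footnote{The utility is well defined. Conditional expectations onto finite $\sigma$-fields preserve $\F_\mu$. By martingale convergence, Doob's inequality and \eqref{eq:dv}, the bounded members of $\F_\mu$ give the same supremum when $\KL(\nu)<\infty$. That supremum is lower semicontinuous in $L\in L^1(\mu)$, hence measurable.}

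\textit{Part 3: optimality.} The uniform case is \eqref{eq:gap}. If $\mu$ is atomless, partition $\X$ into $m$ cells of equal mass and apply the two designs of Section \ref{sec:example} to the index of the cell containing $X$. Their IPM utilities agree by \eqref{eq:hom}, and their EIGs are as before. Now let $m\to\infty$.
\end{proof}

\section{Proof of the Transport Approximation}\label{app:upper}

\begin{lem}\label{lem:hit}
There are permutations $\sigma_1,\sigma_2,\dots$ of $\X$ such that, for every nonempty $B\subset\X$, the function $\tau_B(x)=\min\{j\ge1:\sigma_j(x)\in B\}$ satisfies $\mu\tau_B\le4/\mu(B)$.
\end{lem}
\begin{proof}
Take independent uniform permutations. Fix $B$ and put $\eta=\mu(B)$. For any set $S$ we have $\PP(\sigma_j(S)\cap B=\emptyset)\le(1-\eta)^{|S|}$. Given integers $w(x)\ge0$, apply this to $S_j=\{x:w(x)\ge j\}$ for each $j$. By independence,
\[
\PP\big(\tau_B(x)>w(x)\text{ for all }x\big)\le e^{-\eta\sum_xw(x)}.
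\]
Let $\theta=e^{\eta/2}$. For $\tau\ge1$ we can write $\theta^\tau=\sum_{w\ge0}\alpha_w\mathbf 1\{\tau>w\}$, where $\alpha_0=\theta$ and $\alpha_w=(\theta-1)\theta^w$ for $w\ge1$. These coefficients are nonnegative, so expanding the product gives
\[
\E\prod_x\theta^{\tau_B(x)}\le\Big(\sum_{w\ge0}\alpha_w\theta^{-2w}\Big)^m=(1+\theta)^m\le3^m.
\]
By Markov's inequality, $\PP(\eta\,\mu\tau_B>4)\le(3/e^2)^m<2^{-m}$. A union bound over $B$ finishes the proof.
\end{proof}

Fix such permutations. For a cost $c:\X^2\to[0,\infty)$, let $T_c(\nu)$ be the least value of $\E\,c(X',Z)$ over couplings with $X'\sim\nu$ and $Z\sim\mu$. Kantorovich duality on a finite set states that
\[
T_c(\nu)=\max\{\nu f-\mu g:\ f(x)-g(z)\le c(x,z)\text{ for all }x,z\}.
\]

\begin{lem}\label{lem:cost}
Let $a\ge0$.
\begin{enumerate}
\item[(i)] If $c(x,\sigma_j(x))\le a+\log(j+1)$ for all $x$ and $j$, then $T_c(\nu)\le\KL(\nu)+a+1+\log5$ for all $\nu$.
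\item[(ii)] If $|\{z:c(x,z)\le r\}|\le3e^r$ for all $x$ and $r\ge0$, then $T_c(\nu)\ge\KL(\nu)-1-\log3$ for all $\nu$.
\end{enumerate}
\end{lem}
\begin{proof}
Both parts use the fact that $\PP(V\ge u)\le Ke^{-u}$ for all real $u$ implies $\E V\le1+\log K$.

(i) Let $(f,g)$ be an optimal dual pair. Add a common constant so that $\mu e^f=1$. Then $\nu f\le\KL(\nu)$ by \eqref{eq:dv}. Suppose $B=\{g\le-u\}$ is nonempty. Taking $z=\sigma_j(x)$ with $j=\tau_B(x)$ in the dual constraint gives
\[
e^{f(x)}\le e^{a-u}\big(\tau_B(x)+1\big).
\]
Averaging over $x$ yields $1\le5e^{a-u}/\mu(B)$. Thus $\mu(-g\ge u)\le5e^{a-u}$ for every $u$, and $-\mu g\le a+1+\log5$.

(ii) Let $L=d\nu/d\mu$ and $g(z)=\max_{x:L(x)>0}\{\log L(x)-c(x,z)\}$. If $g(z)\ge u$, then $c(x,z)\le\log L(x)-u$ for some $x$. Hence
\[
\mu(g\ge u)\le\frac1m\sum_x3L(x)e^{-u}=3e^{-u},
\]
and $\mu g\le1+\log3$. Every coupling has $\E\,c(X',Z)\ge\nu\log L-\mu g$, which proves the claim.
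\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $a=a_m$ if $p=1$, and $a=1$ if $p=2$. Put $\ell_j=a+\log(j+1)$. For all $x$ and $j$, join $x$ to $\sigma_j(x)$ by an undirected edge of length $\ell_j^{1/p}$. The graph is connected by Lemma \ref{lem:hit} applied to singletons. Let $d_p$ be its shortest-path metric.

The cost $c=d_p^p$ satisfies the hypothesis of Lemma \ref{lem:cost}(i). It remains to verify the hypothesis of (ii). A path with $n$ edges starting at $x$ is determined by labels $j_1,\dots,j_n$ and by $n$ choices between $\sigma_{j_i}$ and $\sigma_{j_i}^{-1}$.

\textit{Case $p=1$.} The bound is trivial for $r>\log m$, so let $r\le\log m$. A path of length at most $r$ has $\sum_i\log(j_i+1)\le r-na$. The unit cube $\prod_i[j_i,j_i+1]$ then lies in $\{t\in[1,\infty)^n:\sum_i\log t_i\le r-na\}$. The number of label sequences is therefore at most the volume of this set, which is
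\[
\int_0^{(r-na)_+}e^v\frac{v^{n-1}}{(n-1)!}\,dv\le e^{r-na}\frac{r^{n-1}}{(n-1)!}.
\]
Multiplying by $2^n$ and summing over $n\ge1$ gives
\[
|\{z:d_1(x,z)\le r\}|\le1+2e^{r-a}\exp(2e^{-a}r)\le1+2e^r\le3e^r,
\]
because $2e^{-a}r\le2e^{-a}\log m=a$.

\textit{Case $p=2$.} If a longest edge of a path is in position $i_0$, the squared length of the path is at least $\ell_{j_{i_0}}+2\sum_{i\ne i_0}\ell_{j_i}$. Fix $i_0$ and the other labels. At most $\exp(r-1-2\sum_{i\ne i_0}\ell_{j_i})$ values of $j_{i_0}$ keep this quantity at most $r$. With $\beta=\sum_{j\ge1}e^{-2\ell_j}\le e^{-2}$, we obtain
\[
|\{z:d_2(x,z)^2\le r\}|\le1+\sum_{n\ge1}n2^ne^{r-1}\beta^{n-1}=1+\frac{2e^{r-1}}{(1-2\beta)^2}\le3e^r.
\]

Lemma \ref{lem:cost} now gives both approximations, and Lemma \ref{lem:cal} gives the regret bounds.
\end{proof}

\section{Proof of the Wasserstein Regret Bound}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:cal}]
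Write $U=U_D$. If \eqref{eq:cal} holds and $U(\xi)\ge U(\xi')$, then
\[
\EIG(\xi')\le\lambda U(\xi')+b\le\lambda U(\xi)+b\le\EIG(\xi)+a+b.
\]

For the converse, if $U\equiv0$ take $\lambda=a=0$ and $b=\sup\EIG=\Reg(D)$. Otherwise define
\[
h(u)=\sup\{\EIG(\xi')-\EIG(\xi):\ U(\xi')-U(\xi)\le u\}.
\]
Choosing between two designs by an observed coin toss averages both $U$ and $\EIG$, so $h$ is concave. It is nondecreasing and finite near $0$, and $h(0)=\Reg(D)$. Let $\lambda\ge0$ be a supergradient of $h$ at $0$. For all $\xi,\xi'$,
\[
(\EIG-\lambda U)(\xi')-(\EIG-\lambda U)(\xi)\le\Reg(D).
\]
Set $a=\sup(\lambda U-\EIG)$ and $b=\sup(\EIG-\lambda U)$. The uninformative design shows that $a,b\ge0$. The display gives $a+b\le\Reg(D)$, and the first part gives equality.
\end{proof}

\begin{lem}\label{lem:mix}
Let $2^K\le m$. For $0\le k\le K$, let $p_k$ be a probability vector on $\{1,\dots,m\}$ with entries at most $2^{-k}$. Let $p=\sum_kt_kp_k$, where $t_k>0$ and $\sum_kt_k=1$. Then
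\[
\sum_zp(z)\log\big(1+2^{K+1}p(z)\big)\le\sum_kt_k\log\big(2^{K-k}t_k\big)+\log100.
\]
\end{lem}
\begin{proof}
Let $p^*(z)=\sum_kt_k2^{-k}\mathbf 1\{z\le2^k\}$. Any $n$ entries of $p$ sum to at most $\sum_kt_k\min(1,n2^{-k})=\sum_{z\le n}p^*(z)$. Thus $p^*$ majorizes $p$. The function $u\mapsto u\log(1+2^{K+1}u)$ is convex on $[0,\infty)$, so by Karamata's inequality it suffices to treat $p^*$.

Let $J$ have law $(t_k)$ and, given $J$, let $Z$ be uniform on $\{1,\dots,2^J\}$. Then $Z\sim p^*$, and we must show $\E\log Q\le\log100$ for
\[
Q=\frac{1+2^{K+1}p^*(Z)}{2^{K-J}t_J}.
\]
We have $\PP(Z\le2^j\mid J=k)=\min(1,2^{j-k})$. Subadditivity of the square root gives
\[
\E\sqrt Q\le\sum_k\sqrt{t_k}\,2^{-(K-k)/2}+\sqrt2\sum_{j,k}\sqrt{t_jt_k}\,2^{-|j-k|/2}
\le\sqrt2+\sqrt2\sum_{n\in\mathbb Z}2^{-|n|/2}<10.
\]
Here we used Cauchy--Schwarz for the first sum and $\sqrt{t_jt_k}\le(t_j+t_k)/2$ for the second. By Jensen's inequality, $\E\log Q\le2\log\E\sqrt Q\le\log100$.
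\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:cal} and replace $d$ by the pseudometric $\lambda d$. Its utility $U$ satisfies
\begin{equation}\label{eq:ab}
-b\le U(\xi)-\EIG(\xi)\le a\quad\text{for all }\xi,\qquad a,b\ge0,\qquad a+b=R.
\end{equation}
Let $M=\lfloor\log_2m\rfloor$. For $0\le k\le M$ put $s_k=2^{M-k}$, so that $2^k\le m/s_k<2^{k+1}$.

\textit{Part 1: lists.} Consider the design that reports a uniformly random $s_k$-subset $A$ containing $X$. The set $A$ is uniform among all $s_k$-subsets, the posterior is $\rho_A$, and the EIG is $\log(m/s_k)$. Denote its utility by $r_k=\E\,W_1(\mu,\rho_A)$.

Let $\pi_A$ be an optimal coupling of $\mu$ and $\rho_A$, and set $P_k(x,z)=m\,\E\,\pi_A(x,z)$. Since $\E\rho_A=\mu$, the matrix $P_k$ is doubly stochastic. Since $\pi_A(x,z)\le\mathbf 1\{z\in A\}/m$, we have
\begin{equation}\label{eq:Pk}
P_k(x,z)\le\frac{s_k}m\le2^{-k},\qquad\frac1m\sum_{x,z}P_k(x,z)\,d(x,z)=r_k.
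\end{equation}

\textit{Part 2: a list around a perturbed parameter.} Fix $K\le M$ and positive weights $t_0,\dots,t_K$ with sum $1$. Let $P=\sum_kt_kP_k$. Define a design $\xi$ as follows: draw a hidden point $Z\sim P(X,\cdot)$, and report a uniformly random $s_K$-subset $A$ containing $Z$.

The point $Z$ is uniform. Hence $A$ is uniform and the law of $Z$ given $A$ is $\rho_A$. The law of $(X,Z)$ given $A$ couples the posterior $\mu^A$ with $\rho_A$. The triangle inequality and \eqref{eq:Pk} give
\begin{equation}\label{eq:Ulow}
U(\xi)\ge\E\,W_1(\mu,\rho_A)-\E\,d(X,Z)=r_K-\sum_kt_kr_k.
\end{equation}

The likelihood ratio of this design is
\[
\frac{\PP(A\mid X=x)}{\PP(A)}=\frac m{s_K}\sum_{z\in A}P(x,z).
\]
Given $(X,Z)$, each $z\ne Z$ lies in $A$ with probability $\frac{s_K-1}{m-1}\le\frac{s_K}m$. The conditional mean of the likelihood ratio at $(X,A)$ is thus at most $1+2^{K+1}P(X,Z)$. We apply Jensen's inequality, and then Lemma \ref{lem:mix} to each row of $P$:
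\begin{equation}\label{eq:Iup}
\EIG(\xi)\le\E\log\big(1+2^{K+1}P(X,Z)\big)\le\sum_kt_k\log\big(2^{K-k}t_k\big)+\log100.
\end{equation}

\textit{Part 3: growth across scales.} Put $w_k=2^ke^{-r_k}$ and $S_K=\sum_{k\le K}w_k$. Combining \eqref{eq:ab}, \eqref{eq:Ulow} and \eqref{eq:Iup} yields
\[
\sum_{k\le K}t_k\log\frac{w_k}{t_k}\le\log w_K+a+\log100.
\]
The choice $t_k=w_k/S_K$ gives $S_K\le100e^aw_K$. With $\delta=e^{-a}/100$, it follows that
\[
S_{K-1}=S_K-w_K\le e^{-\delta}S_K\qquad(1\le K\le M).
\]
Applying \eqref{eq:ab} to the largest and the smallest list gives $r_0\le a+\log2$ and $r_M\ge\log m-b$. Hence $S_0\ge e^{-a}/2$ and $w_M\le e^b$. Therefore
\[
\tfrac12e^{-a}e^{\delta M}\le S_M\le100\,e^{a+b}.
\]
Taking logarithms, $M\le100e^a(2a+b+\log200)\le200(R+3)e^R$.

Finally, either $R>\log M$, or $R\ge\log M-\log(\log M+3)-\log200$. In both cases $R\ge a_m-O(1)$. Theorem \ref{thm:upper} supplies the matching upper bound.
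\end{proof}

\section{Proof of the Kernel Regret Bound}\label{app:kernel}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
\textit{Lower bound.} Center the feature map so that $\mu\phi=0$. The utility is $U=\E\|\mu^Y\phi\|^q$. Choose $\epsilon\in(0,1)$ with $\epsilon m$ an integer, and an integer $s$ with $\epsilon^{-2/q}\le s\le(1-\epsilon)m$. Let $B$ consist of $\epsilon m$ points with the largest values of $\|\phi\|$. Put $\tau=\min_B\|\phi\|$ and $C=\X\setminus B$.

Design $\xi$ reports $X$ if $X\in B$, and a blank otherwise. It satisfies
\[
U(\xi)\ge\epsilon\tau^q,\qquad\EIG(\xi)=\epsilon\log m+(1-\epsilon)\log\frac1{1-\epsilon}.
\]

Design $\xi'$ sets $Z=X$ if $X\in C$, and otherwise draws $Z\sim\rho_C$ independently. It reports a uniformly random $s$-subset $A\subset C$ containing $Z$. Then $A$ is uniform, and the posterior is
\[
\epsilon\rho_B+(1-\epsilon)\rho_A=\mu+(1-\epsilon)(\rho_A-\rho_C).
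\]
Since $\|\phi\|\le\tau$ on $C$, the variance formula for sampling without replacement gives $\E\|\rho_A\phi-\rho_C\phi\|^2\le\tau^2/s$. Thus
\[
U(\xi')\le\tau^qs^{-q/2}\le U(\xi),\qquad\EIG(\xi')=(1-\epsilon)\log\frac{(1-\epsilon)m}s.
\]
For large $m$, take $\epsilon=\lceil m/\log m\rceil/m$ and $s=\lceil\epsilon^{-2/q}\rceil$. Then $\EIG(\xi)=O(1)$ and $\EIG(\xi')\ge\log m-\frac2q\log\log m-O(1)$.

\textit{Upper bound.} For the identity kernel, $\MMD^2(\mu,\nu)=\|\nu\|_2^2-1/m$. Hence, for $q\in\{1,2\}$,
\[
\|\nu\|_2^q-m^{-1/2}\le\MMD^q(\mu,\nu)\le\|\nu\|_2.
\]
Suppose $U(\xi)\ge U(\xi')$, and let $v=\log m-\EIG(\xi')$ be the expected posterior entropy under $\xi'$. Jensen's inequality gives $\|\nu\|_2^2\ge e^{-H(\nu)}$, and then $U(\xi')\ge e^{-qv/2}-m^{-1/2}$.

For any $\nu$, let $G=\{x:\nu(x)>m^{-1/2}\}$. Then $\|\nu\|_2\le\nu(G)+m^{-1/4}$. Since $t\log t\ge-1$, we also have $\KL(\nu)\ge\frac12\nu(G)\log m-1$. Applying these bounds to the posteriors of $\xi$ gives
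\[
\EIG(\xi)\ge\tfrac12\big(U(\xi)-m^{-1/4}\big)\log m-1\ge\tfrac12e^{-qv/2}\log m-O(1).
\]
Writing $v=\frac2q\log\log m+u$, we conclude that
\[
\EIG(\xi')-\EIG(\xi)\le\log m-\frac2q\log\log m-\Big(u+\tfrac12e^{-qu/2}\Big)+O(1).
\]
The expression in parentheses is bounded below on $\mathbb R$, which completes the proof.
\end{proof}

\section{Proof of the Limits of Wasserstein Utilities}\label{app:limits}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
In both parts, $\xi'$ reveals $X$ with probability $t$ and reports a blank otherwise. It has EIG $tH(\mu)$ and utility $t\,\E\,d(X,X')$, where $X'$ is an independent copy of $X$.

(i) Write $d(x,z)=\|\phi(x)-\phi(z)\|$ with $\mu\phi=0$. Put $\bar r=\mu\|\phi\|$, so that $\E\,d(X,X')\le2\bar r$. Let $n=\lfloor(\log m)/256\rfloor$; we may assume $n\ge1$. For independent standard Gaussian vectors $g_1,\dots,g_n$, define
\[
\Gamma=\sum_{i=1}^n\mu|\langle g_i,\phi\rangle|,\qquad
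\Lambda=\max_{y\in\{\pm1\}^n}\ \max_{x\ne z}\ \frac{\langle\sum_iy_ig_i,\ \phi(x)-\phi(z)\rangle}{d(x,z)}.
\]
We have $\E\Gamma=n\bar r\sqrt{2/\pi}$. The variable $\Lambda$ is almost surely positive. It is a maximum of at most $2^nm^2$ centered Gaussians of variance $n$, so $\E\Lambda\le\sqrt{2n\log(2^nm^2)}\le\sqrt{6n\log m}$. We can therefore fix a realization with
\[
\frac\Gamma\Lambda\ge\frac{\E\Gamma}{\E\Lambda}\ge\frac{\bar r}4\sqrt{\frac n{\log m}}.
\]
Let $\xi$ report the signs $Y_i\in\{\pm1\}$ of $\langle g_i,\phi(X)\rangle$. Then $\EIG(\xi)\le n$. The function $\langle\sum_iY_ig_i,\phi\rangle/\Lambda$ is $1$-Lipschitz on $\X$ and has prior mean zero, so $U(\xi)\ge\Gamma/\Lambda$. With $t=\frac18\sqrt{n/\log m}$ we get $U(\xi')\le U(\xi)$ and $\EIG(\xi')=\frac18\sqrt{n\log m}\ge2n$. The regret is thus at least $n$.

(ii) Write $\mu=\frac12\delta_{x_0}+\frac12\rho$ with $\rho\{x_0\}=0$, and put $\Delta=\int d(x_0,x)\,\rho(dx)$. Let $\xi$ report whether $X=x_0$. Then $\EIG(\xi)=\log2$, and by \eqref{eq:hom} both posteriors are at distance $\Delta/2$ from $\mu$. Since $\E\,d(X,X')\le2\,\E\,d(x_0,X)=\Delta$, the choice $t=1/2$ gives $U(\xi')\le U(\xi)$ and $\EIG(\xi')=H(\mu)/2$.
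\end{proof}

\end{document}
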